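# On the limits of singular damping injection for two-input nonholonomic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controller of Ferguson, Donaire, Renton and Middleton for port-Hamiltonian systems with chained structure combines a singular potential with a singular damper. This paper asks whether either singularity suffices without the other. The singular damper can be deleted at the cost of a null set of initial states. With three configuration variables, a suitable singular damper also works with a polynomial potential that has a nondegenerate minimum. With four or more, an obstruction appears. Take any analytic potential with a nondegenerate minimum, and any control that dissipates the shaped energy at least as fast as a fixed linear damper. Then the chained coordinates $z_4,\dots,z_n$ of a motion starting $\varepsilon$-close to the origin change by only $O(\varepsilon^2)$ during a time $e^{c/\varepsilon}$. The control may be discontinuous, unbounded or time-varying. For the car, this time is optimal up to the value of $c$: for one such potential, open-loop dissipative parking is possible on this time scale through an exponentially small splitting of separatrices. For another, the lateral error persists forever.

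## 1 Introduction

Brockett's condition [2] prevents a nonholonomic vehicle from being asymptotically stabilised to a point by continuous state feedback. The usual combination of a quadratic spring and a linear damper brings the vehicle to rest on a manifold of equilibria, where the constraint forces balance the spring [3,4].

Discontinuous designs remove these equilibria [5,6]. For port-Hamiltonian (pH) systems with chained structure, Ferguson, Donaire, Renton and Middleton [1] use two terms that are singular on the hyperplane $z_1=0$. One is a potential with no constrained equilibria. The other is a damper that keeps the state from reaching the hyperplane in finite time. It is natural to ask whether both are needed. In particular, one might keep an ordinary spring and use a singular damper to hold the vehicle away from the unwanted equilibria.

The known obstructions do not settle this. The extensions of Brockett's condition to discontinuous feedback [7] and to smooth control-Lyapunov functions [8] concern convergence from every nearby state. The design in [1] excludes a null set, and smooth feedback can achieve almost global stabilisation [9]. Oscillating inputs can also decrease a smooth function from one manoeuvre to the next, if it may rise during a manoeuvre [10,11].

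The closest work is that of Yi, Ortega and Zhang [12]. They regulate the three-dimensional kinematic chained system from almost every state with a non-increasing quadratic energy. In dimension $n\ge4$ their analysis leaves an additional limit set, and they propose to look for other interconnection and damping matrices.

In this paper it is shown that the difficulty for $n\ge 4$ is independent of that choice. If the potential is analytic with a nondegenerate minimum, every strictly dissipative control needs a time $e^{c/\varepsilon}$ to halve a lateral error comparable to the initial distance $\varepsilon$ (Proposition 8). This holds for all analytic two-input constraints whose first Lie bracket gives a new direction at the target. The order of the bound is attained for the car, by open-loop controls and a specially constructed potential (Proposition 14). Two shorter results complete the picture: the singular damper of [1] is unnecessary for almost every initial state (Proposition 3), and a singular damper with a nondegenerate polynomial potential suffices when $n=3$ (Proposition 4).

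The tools come from dynamical systems. Proposition 3 follows Saari's argument for the improbability of collisions [13], and Lemma 6 adapts Neishtadt's averaging scheme [14]. For $n=4$, the flow studied on each level set of the potential has an elliptic Hopf point without parameters [15]. Its splitting is estimated by the complex-time method of [16,17].

**Notation:** Vector fields act on functions by differentiation, and $B_\varepsilon=\{|z|\le\varepsilon\}$. For $x\in\mathbb R^2$, $x^\perp=(-x_2,x_1)$. The letters $c,C$ denote positive constants that may change between lines. They depend on the system and the design, but not on $\varepsilon$, on time or on the particular motion.

## 2 Problem formulation

After elimination of the Lagrange multipliers, a nonholonomic pH system with two inputs has the form [1]
$$
\dot z=Q(z)v,\qquad \dot p=-Q^\top\nabla_z(\mathcal T+\mathcal V_0)+(\Gamma-D)v+Gu, \tag{1}
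$$
where $z\in\mathbb R^n$, $p\in\mathbb R^2$, $v=M^{-1}(z)p$ and $\mathcal T=\frac12p^\top M^{-1}p$. All data are smooth, $Q$ has rank two, $M>0$, $D\ge0$, $\Gamma=-\Gamma^\top$, and $G$ is invertible. The system has *chained structure* if the range of $Q$ is spanned by
$$
\partial_{z_1}+z_2\partial_{z_3}+\dots+z_{n-1}\partial_{z_n},\qquad \partial_{z_2}. \tag{2}
$$
In that case a change of momentum makes these the columns of $Q$.

The control law
$$
u=G^{-1}\{Q^\top\nabla(\mathcal V_0-\mathcal V)-D_av\} \tag{3}
$$
assigns the energy $\mathcal H=\mathcal T+\mathcal V$, with $\dot{\mathcal H}=-v^\top(D+D_a)v$. The design of [1] is
$$
\mathcal V=\tfrac12w^\top Lw,\qquad D_a=\hat D+kz_1^{-2}e_1e_1^\top, \tag{4}
$$
where $L>0$ is diagonal, $\hat D>0$, $k>0$, $e_1=(1,0)^\top$, and
$$
z_1=w_1,\quad z_2=w_1w_2+\sum_{i=3}^n\frac{w_1^{i-2}w_i}{(i-2)!},\quad z_j=\sum_{i=3}^n\frac{w_1^{i+j-4}w_i}{(i+j-4)!}\quad(j\ge3). \tag{5}
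$$
It is proved in [1] that (5) is a diffeomorphism from $\{w_1\ne0\}$ to $\{z_1\neq0\}$, and that $z(t)\to0$ whenever $z_1(0)\ne0$.

**Definition 1.** A potential $\mathcal V$ is *regular* if it is smooth near the origin, $\mathcal V(0)=0$, $\nabla\mathcal V(0)=0$ and $\nabla^2\mathcal V(0)>0$.

**Definition 2.** Fix $d>0$. A *dissipative motion* is a locally absolutely continuous curve $(z(t),p(t))$ such that, almost everywhere,
$$
\dot z=Qv,\qquad \dot{\mathcal H}\le-d|v|^2. \tag{6}
$$
It has *size* $\varepsilon$ if $|z(0)|+|p(0)|\le\varepsilon$.

Every solution of (1), (3) with $v^\top(D+D_a)v\ge d|v|^2$ is a dissipative motion on its interval of existence. The matrix $D_a$ may be singular, may depend on $z$, $p$ and $t$, and may contain gyroscopic terms.

**Problem statement:** Determine whether $z\to0$ is retained when $k=0$ in (4), and whether, and how quickly, dissipative motions can approach the origin when $\mathcal V$ is regular.

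## 3 Removal of the singular damper

**Proposition 3.** *Let (1) have chained structure on $\mathbb R^n$, $n\ge3$, and apply (3), (4) with $k=0$. For almost every initial state, the solution exists in $\{z_1\ne0\}$ for all $t\ge0$, and $z(t)\to0$.*

**Proof.** Fix $h>0$. Solutions starting in $\Omega=\{z_1\ne0,\ \mathcal H\le h\}$ remain there while they exist. On $\Omega$ the variables $w,z,p$ are bounded, and (5) gives $|z_2|\le C|z_1|$. Hence $\Omega_\delta=\Omega\cap\{|z_1|\le\delta\}$ has volume $O(\delta^2)$ in the coordinates $(z,p)$.

The only singular term in the closed loop is the force $-Q^\top\nabla\mathcal V$ in the equation for $\dot p$. It does not depend on $p$, so the divergence of the closed-loop field is bounded on $\Omega$.

Let $\mathcal B_j\subset\Omega$ be the set of states whose maximal existence time lies in $[1/j,j]$. Along such a solution $z_1\to0$. As $\dot z_1$ is bounded, the solution spends a time at least $c\delta$ in $\Omega_\delta$ when $\delta$ is small. The theorems of Fubini and Liouville give
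$$
c\delta\operatorname{vol}\mathcal B_j\le je^{Cj}\operatorname{vol}\Omega_\delta=O(\delta^2).
$$
Thus each $\mathcal B_j$ is null.

Suppose that a complete solution has a limit point with $z_1\ne0$. Then $\mathcal H$ is constant on a short solution arc through that point, which forces $p=0$ and $Q^\top\nabla\mathcal V=0$ there. As in [1], this is impossible. Indeed, $\partial_{w_2}$ lies in the range of $Q$, so $w_2=0$. Where $w_2=0$, the field $\partial_{w_1}$ also lies in that range, so $w_1=0$.

Therefore $w_1\to0$. Since $w$ is bounded, (5) gives $z\to0$. ∎

## 4 Removal of the singular potential in dimension three

Let $n=3$, and put $x=(z_1,z_2)$, $r=|x|$ and $y=z_1z_2-2z_3$. The barrier of [1] is now applied to $r$ in place of $z_1$:
$$
\mathcal V=\tfrac12(r^2+y^2),\qquad D_a=\hat D+kr^{-4}xx^\top. \tag{7}
$$
This potential is regular, and its constrained equilibria form the line $r=0$.

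**Proposition 4.** *Let (1) have chained structure on $\mathbb R^3$, and apply (3), (7) with $\hat D>0$ and $k>0$. For each $h>0$ there are $c,\gamma>0$ such that every solution with $\mathcal H(0)\le h$ and $r(0)>0$ exists for all $t\ge0$ and satisfies*
$$
\mathcal H(t)\le4\mathcal H(0)\big(1+c\,r(0)^2t\big)^{-\gamma}.
$$

**Proof.** Put $\mu=\dot r/r$. On the compact set $\{\mathcal H\le h\}$, and while $r>0$,
$$
\dot x=v,\qquad \dot y=x^\perp\!\cdot v,\qquad \dot p=-x-yx^\perp-k\mu r^{-2}x+O(|v|).
$$
Also $\dot{\mathcal H}\le-d|v|^2-k\mu^2$, where $d$ is the least eigenvalue of $\hat D$.

The function $\Lambda=(r^2x+yx^\perp)\cdot p$ satisfies $|\Lambda|\le C\mathcal H$ and
$$
\dot\Lambda=-2r^2\mathcal V+O\big(|v|^2+r^2|\mu|+(r^2+r|y|)|v|\big)\le-r^2\mathcal V+C(|v|^2+\mu^2).
$$
For small $\kappa>0$, the function $\mathcal L=\mathcal H+\kappa\Lambda$ therefore lies between $\mathcal H/2$ and $2\mathcal H$, and $\dot{\mathcal L}\le-cr^2\mathcal L$. With $I(t)=\int_0^tr^2$, this gives $\mathcal H(t)\le4\mathcal H(0)e^{-cI(t)}$.

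Next,
$$
\frac{d}{dt}(x\cdot p+k\log r)=-r^2+O(r|v|+|v|^2)\ge-2r^2-C|v|^2.
$$
Since $\int|v|^2\le h/d$, it follows that $\dot I=r^2\ge c\,r(0)^2e^{-4I/k}$. Thus $r$ cannot vanish in finite time, and $e^{4I/k}\ge1+c\,r(0)^2t$. ∎

In particular, if $r(0)$ is comparable to $\varepsilon$, the energy falls by any fixed factor in a time $O(\varepsilon^{-2})$.

## 5 An obstruction in dimension four and above

**Assumption 5.** The dimension is $n\ge4$. Near the origin, the range of $Q$ is spanned by analytic fields $X_1,X_2$, and $X_1$, $X_2$, $X_3=[X_1,X_2]$ are independent at the origin. The potential $\mathcal V$ is regular and analytic.

Fix a unit vector $\lambda$ orthogonal to $X_1(0)$, $X_2(0)$ and $X_3(0)$. Chained structure satisfies the conditions on $Q$, and $\lambda^\top z$ can then be any of $z_4,\dots,z_n$.

### 5.1 An approximate first integral

After a constant linear change of $X_1,X_2$, we have $X_iX_j\mathcal V(0)=\delta_{ij}$. We may take $Q=[X_1\ X_2]$, since this only changes $M$ and $d$ in (6). Define
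$$
\xi=Q^\top\nabla\mathcal V,\qquad Y=\xi_1X_2-\xi_2X_1.
$$
Then $Y\mathcal V=0$. Because there are two inputs, $Y$ spans the only admissible direction that conserves $\mathcal V$ wherever $\xi\ne0$.

**Lemma 6.** *Under Assumption 5, for every small $\varepsilon$ there is a smooth function $f$ on $B_\varepsilon$ such that*
$$
|\nabla^j(f-\lambda^\top z)|\le C\varepsilon^{2-j}\quad(0\le j\le3),\qquad|\nabla(Yf)|\le Ce^{-c/\varepsilon}. \tag{8}
$$
*If $X_1,X_2,\mathcal V$ are only smooth, this holds with $\varepsilon^N$ in place of $e^{-c/\varepsilon}$, for any $N$ and with $C$ depending on $N$.*

**Proof.** See the Appendix. ∎

The next lemma shows that, up to a negligible error, $f$ can change only when $\mathcal V$ does.

**Lemma 7.** *The function $f$ can be chosen so that, on $B_\varepsilon$,*
$$
Q^\top\nabla f=g\,Q^\top\nabla\mathcal V+\tilde a,\qquad |g|\le C,\quad|\nabla g|\le C/\varepsilon,\quad|\tilde a|\le Ce^{-c/\varepsilon}, \tag{9}
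$$
*with $g$ scalar. In the smooth case $e^{-c/\varepsilon}$ is again replaced by $\varepsilon^N$.*

**Proof.** Since $X_i\xi_j(0)=\delta_{ij}$, the functions $\xi_1,\xi_2$ are part of a coordinate system. The other coordinates are held fixed below.

Let $a=Q^\top\nabla f$ and $h=Yf=\xi_1a_2-\xi_2a_1$. Differentiating $h$ gives
$$
a+(\xi\cdot\nabla_\xi)a=(\operatorname{div}_\xi a)\,\xi+(\nabla_\xi h)^\perp.
$$
At the point $s\xi$, the left side equals $\frac{d}{ds}[s\,a(s\xi)]$. Hence the identity in (9) holds with
$$
g=\int_0^1s\,(\operatorname{div}_\xi a)(s\xi)\,ds,\qquad\tilde a=\int_0^1(\nabla_\xi h)^\perp(s\xi)\,ds.
$$
Take $f$ from Lemma 6 on a ball whose radius is a fixed multiple of $\varepsilon$, large enough to contain these segments. The bounds then follow from (8). ∎

### 5.2 Lower bound on the parking time

With inertia, $\mathcal V$ can rise as well as fall along a motion. An integration by parts shows that this does not help.

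**Proposition 8.** *Let Assumption 5 hold, and let $\varepsilon$ be small.*

*(a) Every dissipative motion of size $\varepsilon$ satisfies*
$$
|\lambda^\top(z(t)-z(0))|\le C\varepsilon^2+Ce^{-c/\varepsilon}\sqrt t. \tag{10}
$$
*In particular, the left side is $O(\varepsilon^2)$ for $t\le e^{c/\varepsilon}$.*

*(b) Every absolutely continuous path $\dot z=Qv$ that starts in $B_\varepsilon$ and has $\mathcal V$ non-increasing satisfies (10) with its length $\int_0^t|v|$ in place of $\sqrt t$.*

*(c) If $X_1,X_2,\mathcal V$ are only smooth, both inequalities hold with $\varepsilon^N$ in place of $e^{-c/\varepsilon}$, for any $N$ and with $C$ depending on $N$.*

**Proof.** Regularity of $\mathcal V$ and (6) give
$$
|z|+|v|\le C\varepsilon,\qquad\int|\dot{\mathcal H}|\le C\varepsilon^2,\qquad\int|v|^2\le C\varepsilon^2.
$$
Apply Lemma 7 on a ball of radius $C\varepsilon$ that contains the motion. As $\mathcal V=\mathcal H-\mathcal T$,
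$$
\frac{d}{dt}(f+g\mathcal T)=g\dot{\mathcal H}+\mathcal T\dot g+\tilde a^\top v. \tag{11}
$$
Here $|g\mathcal T|\le C\varepsilon^2$, and the first term on the right integrates to $O(\varepsilon^2)$. So does the second, because
$$
|\mathcal T\dot g|\le C\varepsilon^{-1}|v|^3\le C|v|^2.
$$
The third contributes at most $Ce^{-c/\varepsilon}\int_0^t|v|$, and $\int_0^t|v|\le C\varepsilon\sqrt t$ by the Cauchy–Schwarz inequality. Since $f=\lambda^\top z+O(\varepsilon^2)$, this proves (a).

For (b), integrate $\dot f=g\dot{\mathcal V}+\tilde a^\top v$. For (c), use the smooth form of Lemma 7. ∎

**Corollary 9.** *Let (1) have chained structure with $n\ge4$, and let $\mathcal V$ be regular and analytic. For each large $t$ there is an open set of initial states, of volume at least $c(\log t)^{-n-2}$, from which every dissipative motion defined up to time $t$ has $|z_4(t)|\ge c/\log t$.*

**Proof.** Choose $\varepsilon$ so that $e^{c/\varepsilon}=t$ in (10), and take the set $\{|z|+|p|<\varepsilon,\ |z_4|>\varepsilon/2\}$. ∎

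**Remark 10.** The proof uses only that $\mathcal T$ is comparable to $|v|^2$, so smooth shaping of the inertia does not remove the obstruction. Part (b) applies to kinematic designs with a non-increasing quadratic energy, as in [12], whatever their interconnection and damping matrices. The set in Corollary 9 depends on $t$, so the corollary restricts uniform rates rather than the rate of a single trajectory.

## 6 Car-like system example

The car of [1] has chained structure with $n=4$ near the origin, and $z_4$ is the lateral position of its rear wheel. Proposition 8 leaves open what happens after the time $e^{c/\varepsilon}$. Two regular analytic potentials with opposite behaviour are now constructed. The inertia $M$ and the constant $d$ are arbitrary.

### 6.1 Two potentials

Let $\chi=(x_1,x_2,y,\zeta)\in\mathbb R^4$, $r=|x|$, $\rho^2=r^2+y^2$ and $\mathcal V=\frac12|\chi|^2$. The fields
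$$
N_i=x_i\partial_y-y\partial_{x_i},\qquad Z=x_1\partial_\zeta-\zeta\partial_{x_1},\qquad W=\rho^2\partial_\zeta-\zeta(x\cdot\partial_x+y\partial_y)
$$
annihilate $\mathcal V$. For $\alpha\in\{0,1\}$, put
$$
X_1=\partial_{x_1}-N_2+x_1Z,\qquad X_2=\partial_{x_2}+N_1+x_2Z+\alpha\rho^4W. \tag{12}
$$
Then $X_i\mathcal V=x_i$. Moreover, $X_3(0)=2\partial_y$ and $X_3\zeta=x_2+O(|\chi|^2)$, so $[X_2,X_3]\zeta(0)=1$. Thus $X_1,X_2,X_3,[X_2,X_3]$ are independent at the origin.

By Engel's theorem [18, Ch. II, §5], two fields on $\mathbb R^4$ with this independence property span the same distribution as (2) in suitable local coordinates $z$ centred at the origin. The coordinates are analytic when the fields are.

Expressed in $z$, the function $\mathcal V$ becomes a regular analytic potential $\mathcal V^\alpha$ for the car. As $d\zeta$ annihilates $X_1,X_2,X_3$ at the origin, $\zeta$ is a nonzero multiple of $z_4$ up to $O(|z|^2)$. The calculations below are made in the coordinates $\chi$.

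**Proposition 11.** *For the potential $\mathcal V^0$, every dissipative motion of small size $\varepsilon$ satisfies $|z_4(t)-z_4(0)|\le C\varepsilon^2$ for all $t$.*

**Proof.** For $\alpha=0$ we have $X_i\zeta=x_1X_i\mathcal V$. Thus (9) holds with $f=\zeta$, $g=x_1$ and $\tilde a=0$. Integrate (11). ∎

### 6.2 Motion on a level set

From now on $\alpha=1$. On $\{r>0\}$, write
$$
x=\rho\operatorname{sech}s\,(\cos\phi,\sin\phi),\qquad y=\rho\tanh s,\qquad\Theta=\phi-s/\rho.
$$
The field $Y=x_1X_2-x_2X_1$ equals $\partial_\phi+x_1N_1+x_2N_2+\rho^4x_1W$, and $Ys=\rho$. With $s$ as parameter, its orbits satisfy
$$
\frac{d\phi}{ds}=\frac1\rho,\qquad\frac{d\zeta}{ds}=\rho^6\operatorname{sech}s\cos\phi,\qquad\rho^2+\zeta^2=\text{const}. \tag{13}
$$
For $|\chi|\le1$ this gives $|d\rho/ds|\le\rho^5\operatorname{sech}s$. Hence each orbit near the origin is defined for all $s$, and $\rho^{-1}$ and $\Theta$ vary along it by $O(\rho^3)$. It joins two constrained equilibria, at which $\zeta$ takes the values $\zeta_\pm=\lim_{s\to\pm\infty}\zeta$.

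**Lemma 12.** *On each such orbit,*
$$
\zeta_+-\zeta_-=A(\rho)\big(\cos\Theta+O(\rho)\big),\qquad A(\rho)=\pi\rho^6\operatorname{sech}\frac{\pi}{2\rho},
$$
*where $\rho$ and $\Theta$ may be evaluated at any point of the orbit.*

**Proof.** See the Appendix. ∎

A passage along an orbit thus moves the car sideways without using potential energy. The direction is set by $\Theta$, which can be changed very cheaply near the ends of the orbit.

### 6.3 Parking manoeuvre

**Lemma 13.** *Let $|\chi_0|=\varepsilon$ be small and $r(\chi_0)=r_0>0$. There is a dissipative motion of duration at most $e^{C/r_0}$ from rest at $\chi_0$ to rest at a point with $|\chi|=\varepsilon/2$ and $r\ge\varepsilon/4$.*

**Proof.** Put $\delta=e^{-4/r_0}$ and $s_1=8/r_0$, so that $e^{-s_1}=\delta^2$. Initially $|s|<s_1$. For $r_0/2\le\rho\le\varepsilon$ we have $4\delta\le A(\rho)\le\varepsilon^2/2$. Let
$$
R=x_1X_1+x_2X_2=x\cdot\partial_x+y\partial_\phi+r^2Z+\rho^4x_2W.
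$$
Direct calculation gives
$$
R\mathcal V=r^2,\qquad Rr=r(1+O(\varepsilon)),\qquad R\phi=O(\varepsilon),\qquad|R\rho|+|R\zeta|\le Cr.
$$
The path is built from two kinds of arc, used while $\rho\ge r_0/2$.

*Aiming.* Start with $|s|$ within $1$ of $s_1$ and follow $-R$. As $\cosh s=\rho/r$, the value $|s|$ increases at rate $1+O(\varepsilon)$, and $|R\Theta|\ge1/(2\rho)$. Within unit parameter time, $\Theta$ therefore attains any prescribed value modulo $2\pi$. Meanwhile $\zeta$ changes by $O(\delta^2)$ and $\mathcal V$ by $O(\delta^4)$.

*Passage.* An arc of $\pm Y$ within $|s|\le s_1+3$ has parameter length $O(s_1/\rho)$. Replace it by the arc of $\pm Y-\sigma R$ with the same starting point and parameter length. The field $\partial_\phi$ preserves Euclidean distances, and the Jacobian of $Y-\partial_\phi$ is $O(\rho)$. By Gronwall's inequality, the two arcs stay within $C\sigma s_1\rho^{-1}e^{Cs_1}$ of each other. Take $\sigma=\delta^N$, with a fixed $N$ so large that this is at most $\delta^4$. The loss of $\mathcal V$ is then $O(\delta^4)$, and the final value of $s$ is altered by $O(\delta)$.

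Begin with a passage to $s\approx s_1$, after which $\rho\ge0.9r_0$. While $|\zeta|>\varepsilon^2$, aim so that $\cos\Theta=\pm1$ and pass to the opposite end of the orbit, choosing the sign that moves $\zeta$ towards zero. The omitted tails of the orbit contribute $O(\delta^2)$ to $\zeta$. By Lemma 12, each cycle decreases $|\zeta|$ by an amount between $\delta$ and $\varepsilon^2$.

There are at most $1/\delta$ cycles, and the total loss of $\mathcal V$ is $O(\delta^3)$. As $\rho^2=2\mathcal V-\zeta^2$, the condition $\rho\ge r_0/2$ persists.

Next make a passage to $s\approx0$. There $|y|+|\zeta|=O(\varepsilon^2)$ and $r=\varepsilon(1+O(\varepsilon))$. Follow $-R$ until $|\chi|=\varepsilon/2$. Since $|Ry|+|R\zeta|=O(\varepsilon^3)$, this takes less than unit parameter time and ends with $r\ge\varepsilon/4$.

It remains to choose the speed. Each arc $\chi(\tau)$, $0\le\tau\le\tau_1$, has tangent $a_1X_1+a_2X_2$, with
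$$
|a|+|da/d\tau|\le Cr,\qquad d\mathcal V/d\tau\le-\sigma r^2.
$$
Traverse it from rest to rest with
$$
\dot\tau=\nu=\kappa\sigma\sqrt{\min(1,\tau,\tau_1-\tau)}.
$$
Then $v=\nu a$ and $|d\mathcal T/d\tau|\le C\kappa^2\sigma^2r^2$. For a small constant $\kappa$,
$$
\dot{\mathcal H}\le-\tfrac12\sigma\nu r^2\le-\nu^2r^2/(2\kappa)\le-d|v|^2.
$$
The arc takes a time at most $(\tau_1+4)/(\kappa\sigma)$. Summing over the $O(1/\delta)$ arcs gives $e^{C/r_0}$. ∎

As $G$ is invertible, this motion is produced by a piecewise continuous open-loop input to (1).

**Proposition 14.** *For the potential $\mathcal V^1$, let the car start at rest sufficiently near the origin, with $F_0=|Q^\top\nabla\mathcal V^1(z(0))|>0$. There is a dissipative motion with*
$$
|z(t)|+|p(t)|\le C/\log t\qquad\text{for all }t\ge e^{C/F_0}.
$$

**Proof.** The numbers $F_0$ and $r_0$ are comparable. Apply Lemma 13 repeatedly. The first stage lasts at most $t_0=e^{C/r_0}$. Stage $j\ge1$ starts with $|\chi|=\varepsilon_j=2^{-j}\varepsilon$ and $r\ge\varepsilon_j/2$, so it lasts at most $e^{C/\varepsilon_j}$. Every stage lasts at least unit time, so the motion is defined for all $t$.

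If $t\ge2t_0$ lies in stage $j$, summing the durations gives $t\le4e^{C/\varepsilon_j}$. Hence $\varepsilon_j\le C/\log t$, while $\mathcal H(t)\le\varepsilon_j^2/2$. ∎

For a rest state of size $\varepsilon$ with $F_0$ and $|z_4(0)|$ both comparable to $\varepsilon$, the least time in which a dissipative motion can halve $|z_4|$ therefore lies between $e^{c/\varepsilon}$ and $e^{C/\varepsilon}$.

## 7 Conclusion

Of the two singular terms in [1], the potential suffices on its own for almost every initial state. A singular damper with a regular potential gives algebraic convergence in dimension three. In higher dimensions, no strictly dissipative control can correct a lateral error in less than exponential time if the potential is regular and analytic and the error is comparable to the initial distance. For the car, eventual parking is possible for one such potential and impossible for another. Which case holds for $\frac12|z|^2$ is not determined here. Nothing is claimed for degenerate minima or for three or more inputs.

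## Appendix

**Proof of Lemma 6.**

*Coordinates.* Choose a basis $y,\zeta_1,\dots,\zeta_{n-3}$ of the linear functions of $z$ that annihilate $X_1(0)$ and $X_2(0)$, with $X_3y(0)=2$, $X_3\zeta(0)=0$ and $\zeta_1=\lambda^\top z$. Then $(\xi,y,\zeta)$ are local coordinates and $X_i(0)=\partial_{\xi_i}$.

The field $Y$ vanishes on $\{\xi=0\}$. Its linear part $Y_0$ generates the rotations $\mathcal R_\theta$ of the $\xi$-plane. Since $X_i\mathcal V=\xi_i$, the quadratic part of $\mathcal V$ is $E=\frac12|\xi|^2+b(y,\zeta)$ for some quadratic form $b$.

Let $\tilde Y_1$ be the quadratic part of $Y$, and let $Y_1$ be its average over the rotations. If $\ell$ is $y$ or a component of $\zeta$, the quadratic part of $Y\ell=\xi_1X_2\ell-\xi_2X_1\ell$ has average $\frac12|\xi|^2X_3\ell(0)$.

The quadratic field $U=\frac1{2\pi}\int_0^{2\pi}\theta\,\mathcal R_\theta^*\tilde Y_1\,d\theta$ vanishes on $\{\xi=0\}$ and satisfies $[Y_0,U]=\tilde Y_1-Y_1$. The change of variables $\mathrm{id}-U$ therefore fixes that set and replaces $\tilde Y_1$ by $Y_1$. Call the new coordinates $(x,y,\zeta)$ and divide them by $\varepsilon$. Then
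$$
Y=Y_0+\varepsilon Y_1+\varepsilon^2Y_2,\qquad Y_1y=x_1^2+x_2^2=2(E-b),\qquad Y_1\zeta=0,\qquad Y_1E=0. \tag{14}
$$
The last identity is the average of the cubic terms of $Y\mathcal V=0$. The field $Y$ vanishes on $\{x=0\}$. For small $\varepsilon$, $Y_2$ is holomorphic and uniformly bounded on any fixed complex ball.

*Domains.* Let $\beta\ge1$ bound $|b|$ on the polydisc of radius $2$, and put $x_\pm=x_1\pm ix_2$. For $1\le\eta\le2$, define
$$
\Pi_\eta=\{|E|<2\beta\eta,\ |y|<\eta,\ |\zeta_j|<\eta\},
$$
$$
\mathcal D_\eta=\{(x,y,\zeta)\in\mathbb C^n:(E,y,\zeta)\in\Pi_\eta,\ |x_\pm|<3\beta\eta\}.
$$
Let $\|\cdot\|_\eta$ be the supremum norm on the rotation-invariant set $\mathcal D_\eta$.

The fibre over a point of $\Pi_\eta$ is given by $x_+x_-=2(E-b)$. It is an annulus or two crossing discs, so a rotation-invariant holomorphic function is constant on it. The fibre contains $x=(\pm\sqrt{2(E-b)},0)$, and such a function is even in $x$. It is therefore a holomorphic function of $(E,y,\zeta)\in\Pi_\eta$.

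*One step.* For $h$ holomorphic and bounded on $\mathcal D_\eta$, and zero on $\{x=0\}$, put
$$
Ph=\frac1{2\pi}\int_0^{2\pi}h\circ\mathcal R_\theta\,d\theta,\qquad Kh=\frac1{2\pi}\int_0^{2\pi}\theta\,h\circ\mathcal R_\theta\,d\theta,
$$
$$
Sh=\int_0^y\frac{(Ph)(E,y',\zeta)}{2(E-b(y',\zeta))}\,dy'.
$$
The last integrand is holomorphic because $Ph$ vanishes at $E=b$. By the maximum principle in $E$, it is bounded by $\frac12\|h\|_\eta$. Hence $\|Sh\|_\eta\le\|h\|_\eta$ and $\|Kh\|_\eta\le\pi\|h\|_\eta$. Using (14),
$$
Y_0Kh=h-Ph,\qquad Y_0Sh=0,\qquad Y_1Sh=Ph.
$$

Given $f$, let $h=Yf$, which vanishes on $\{x=0\}$, and set $f^+=f-Kh-\varepsilon^{-1}Sh$. Then
$$
Yf^+=-\varepsilon\big[(Y_1+\varepsilon Y_2)Kh+Y_2Sh\big].
$$
The set $\mathcal D_{\eta-\sigma}$ has distance at least $c\sigma$ from the complement of $\mathcal D_\eta$. Cauchy's estimate gives
$$
\|Yf^+\|_{\eta-\sigma}\le C_1\varepsilon\sigma^{-1}\|Yf\|_\eta.
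$$

*Iteration.* Start from $f=\zeta_1$, for which $\|Yf\|_2\le C\varepsilon^2$. Take $\sigma=2C_1\varepsilon$ and perform $\lfloor1/\sigma\rfloor$ steps. Each step halves the error, so the result satisfies
$$
\|Yf\|_1\le Ce^{-c/\varepsilon},\qquad\|f-\zeta_1\|_1\le2(\pi+\varepsilon^{-1})C\varepsilon^2=O(\varepsilon).
$$
The domain $\mathcal D_1$ contains a fixed complex ball, and Cauchy's estimate bounds the derivatives on a smaller ball. Multiply the real part of $f$ by $\varepsilon$ and undo the scaling. The unscaled coordinate $\zeta_1$ is $\lambda^\top z+O(|z|^2)$, so, after decreasing $c$, (8) holds on a ball of radius proportional to $\varepsilon$. Replacing $\varepsilon$ by a fixed multiple gives the statement.

In the smooth case, apply the iteration to the Taylor polynomial of $Y$ of degree $N+2$ in the unscaled coordinates $(x,y,\zeta)$. This polynomial still vanishes on $\{x=0\}$ and has the form (14). The Taylor remainder contributes $O(\varepsilon^N)$ to $\nabla(Yf)$. ∎

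**Proof of Lemma 12.** Fix the limits $\zeta_-,\rho_-$ at $s=-\infty$, and put $\omega=1/\rho_-$ and $\Delta=\zeta-\zeta_-$. Then $\rho^2=\rho_-^2-2\zeta_-\Delta-\Delta^2$. For complex $|\Delta|\le\rho_-^4$, the functions $\rho^{-1}$ and $\rho^6$ are holomorphic in $\Delta$, with derivatives $O(\omega^3)$ and $O(\rho_-^4)$.

Let $s_0$ range over the rectangle $|\operatorname{Re}s_0|\le2$, $|\operatorname{Im}s_0|\le\pi/2-\rho_-$. For real $\tau$ we then have $|\operatorname{sech}(\tau+s_0)|\le C\omega e^{-|\tau|}$. Consider the equation $\Delta=\Phi\Delta$, where
$$
(\Phi\Delta)(\tau)=\int_{-\infty}^\tau\rho^6\operatorname{sech}(\tau'+s_0)\cos(\omega\tau'+\psi)\,d\tau',\qquad\psi(\tau)=\int_{-\infty}^\tau(\rho^{-1}-\omega)\,d\tau'.
$$
Use the norm $\|\Delta\|=\sup_\tau|\Delta(\tau)|/\min(1,e^\tau)$, and write $\tau_+=\max(\tau,0)$. For two functions in the ball $\|\Delta\|\le\rho_-^4$,
$$
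|\psi-\tilde\psi|\le C\omega^3(1+\tau_+)\|\Delta-\tilde\Delta\|.
$$
In particular $|\psi|\le\frac14(1+\tau_+)$, so the cosine and its derivative are bounded by $Ce^{\tau_+/4}$. It follows that
$$
\|\Phi\Delta\|\le C\rho_-^5,\qquad\|\Phi\Delta-\Phi\tilde\Delta\|\le C\rho_-^2\|\Delta-\tilde\Delta\|.
$$
There is thus a unique fixed point in the ball. It is holomorphic in $s_0$, and $\|\Delta-\Phi0\|\le C\rho_-^7$. Since $\int_{\mathbb R}\operatorname{sech}s\cos\omega s\,ds=\pi\operatorname{sech}(\pi\omega/2)$,
$$
\Delta(+\infty)=A(\rho_-)\cos\omega s_0+\mathcal E(s_0),\qquad|\mathcal E|\le C\rho_-^7, \tag{15}
$$
throughout the rectangle.

For real $s_0$, the substitution $s=\tau+s_0$, $\phi=\omega\tau+\psi$ turns the fixed point into an orbit of (13) with $\Theta\to-\omega s_0$ as $s\to-\infty$. Conversely, every orbit with limits $\zeta_-,\rho_-$ satisfies $|\Delta|\le C\rho_-^6\min(1,e^s)$, and so arises in this way. By uniqueness, $s_0$ and $s_0+2\pi/\omega$ give the same orbit.

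Hence $\mathcal E$ is $2\pi/\omega$-periodic. Shifting the contour bounds its $j$th Fourier coefficient by $C\rho_-^7e^{-|j|(\pi\omega/2-1)}$. On the real axis, therefore,
$$
\mathcal E=\mathcal E_0+O\big(\rho_-A(\rho_-)\big),
$$
where $\mathcal E_0$ is the mean.

Finally, (13) is invariant under $(s,\phi,\zeta)\mapsto(-s,\pi-\phi,\zeta)$. An orbit with $\phi=\pi/2$ at $s=0$ thus has $\zeta_+=\zeta_-$. The value of $\phi$ at $s=0$ is $-\omega s_0+O(\rho_-^3)$ and is continuous in $s_0$. So such an orbit exists, and it has $\cos\omega s_0=O(\rho_-^3)$. Substitution in (15) gives $\mathcal E_0=O(\rho_-A(\rho_-))$.

This proves the formula with $\rho$ and $\Theta$ evaluated at $s=-\infty$. It holds at every point of the orbit because $\rho^{-1}$ and $\Theta$ vary by only $O(\rho^3)$. ∎
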